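# A short consistency proof for the exact-likelihood MDL estimator of directed information in Markov GLM spike trains

Claude

*Autonomous unpublished manuscript*

## Abstract

Quinn, Coleman, Kiyavash and Hatsopoulos estimate the directed information rate between two spike trains by fitting a log-linear model whose orders are chosen by minimum description length (MDL). Their main theorem asserts almost sure convergence when the binned pair is stationary, ergodic and of finite Markov order, and the model class contains the truth. We give a short proof under these assumptions, with no bound on the orders or coefficients and no appeal to the consistency of MDL. The fitted model is written with nonnegative weights, the weights are rounded upward, and a union bound rules out overfitting. We use the exact likelihood of the binned data, over all parameters that define spike probabilities. With the Poisson approximation printed in the original, the statement is false. As in the original, a consistent estimator of the unconditional entropy rate is an input to the procedure.

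**Keywords** Directed information; Minimum description length; Point processes; Strong consistency

## 1 Introduction

Directed information measures how much the activity of one neuron helps to predict the spiking of another. Its rate is the difference between an entropy rate and a causally conditioned entropy rate. Quinn et al. (2011) estimate the first by universal compression and the second by a fitted generalized linear model (GLM). Their Theorem 2 states that the difference is strongly consistent.

Their argument takes from the MDL literature that the selected orders and coefficients converge to the true ones. That step contains the difficulty. The MDL penalty allows about $n/\log n$ coefficients for $n$ time bins, and something must prevent such large models from fitting noise.

This paper bounds the fitted codelength directly. The upper bound holds because the true model is a candidate. The lower bound rests on one observation about the logarithmic link. If a spike probability is $e^{-(a_1+\cdots+a_m)}$ with all $a_j\ge0$, then raising each weight by a factor of at most $1+\varepsilon$ costs nothing in a silent bin, and costs at most the same factor in a bin with a spike. So $O(\log n)$ values per weight suffice, which leaves $e^{o(n)}$ models, too few to overfit. The probabilistic tools are the ergodic theorem, Markov's inequality and the Borel–Cantelli lemma.

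The original statement needs one clarification. It identifies a small-bin Poisson approximation with the likelihood of the binned data, and it fails if the approximation is taken literally. We therefore use the exact likelihood, over all parameters whose spike probabilities are almost surely at most one. No assumption on the process is added.

Section 2 fixes notation, and Section 3 reviews earlier arguments. Section 4 states and proves the theorem, using one lemma proved in Appendix A. Section 4.4 and Appendix B concern implementation and are not used in that proof.

## 2 Definitions and notations

– Logarithms are natural, and $0\log0=0$. We write $x_i^j=(x_i,\dots,x_j)$, omitting indices below 1, and $x^n=x_1^n$.

– Time is divided into bins of width $\Delta$. The variables $X_i,Y_i\in\{0,1\}$ indicate spikes in bin $i\ge1$, and $\mathcal F_i=\sigma(X^i,Y^{i-1})$.

– The entropy rate, causal entropy rate and directed information rate are

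$$\mathcal H(Y)=\lim_n\frac1nH(Y^n),\qquad \mathcal H(Y\|X)=\lim_n\frac1n\sum_{i=1}^nH(Y_i\mid X^i,Y^{i-1}),$$

$$\mathcal I(X\to Y)=\mathcal H(Y)-\mathcal H(Y\|X).$$

– Real functions $h_1,h_2,\dots$ on $\{0,1\}$ are fixed in advance. A *parameter* is a pair of orders $(J,K)$ with a real vector $\theta=(\alpha_0,\dots,\alpha_J,\beta_1,\dots,\beta_K)$. Its size is $d(\theta)=J+K$. For $i>d(\theta)$, its conditional intensity $\lambda_i(\theta)$ and spike probability $q_i(\theta)$ are given by

$$\log\lambda_i(\theta)=\alpha_0+\sum_{j=1}^J\alpha_jY_{i-j}+\sum_{k=1}^K\beta_kh_k(X_{i-k+1}),\qquad q_i(\theta)=\Delta\lambda_i(\theta).\tag{1}$$

– A parameter is *valid* if $q_i(\theta)\le1$ almost surely, that is, if it defines a conditional law for $Y_i$. The set of valid parameters of all orders is $\Theta$.

– The cost of a bin under spike probability $q$ is $\ell(1,q)=-\log q$ or $\ell(0,q)=-\log(1-q)$. The codelength of the recording is the negative log-likelihood given the initial bins,

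$$L_n(\theta)=\sum_{d(\theta)<i\le n}\ell(Y_i,q_i(\theta)).$$

– For $i\ge2$, let $W_i=(Y_{i-1},X_i)$, a letter from an alphabet of size four. A word is *possible* if it occurs in $W$ with positive probability. If $d(\theta)\le m<i$, then $q_i(\theta)$ is a function $q(w;\theta)$ of the window $w=W_{i-m+1}^i$.

## 3 Previous approaches to proving consistency

### 3.1 Recovery of the parameters

Quinn et al. (2011) cite Barron and Cover (1991) for convergence of the orders and coefficients. They then use continuity and the strong law for Markov chains. Malladi et al. (2016) follow the same plan for autoregressive models, and the survey of Tsur et al. (2026) reports the theorem.

The theory of Barron and Cover is formulated for countable lists of candidates, as are the recent risk bounds of Nembé (2026) for dependent data. Applying it to real coefficients of unbounded number and size takes further work. Moreover, the assumptions do not make the coefficients identifiable. If $X_i=Y_{i-1}$ and $h_1(x)=x$, then $\alpha_1$ and $\beta_1$ enter (1) only through their sum. Our proof never needs to identify them.

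### 3.2 Other estimators

Jiao et al. (2013) prove consistency for estimators built from universal probability assignments. Kontoyiannis and Skoularidou (2016) analyze the plug-in estimator when a bound on the memory is known. Csiszár and Shields (2000) prove that BIC finds the order of a Markov chain without a prior bound. Their penalty is exponential in the order, so only orders $O(\log n)$ compete. None of these results treats the GLM search considered here.

### 3.3 Coding arguments

The closest work in method is Dębowski (2016), who bounds a plug-in entropy estimate from below by converting it into a code. The underlying inequality is due to Barron (1985); we reprove the form we need in part 3 of the proof. Quantizing parameters is standard in two-part MDL (Barron and Cover 1991), and geometric grids are standard in approximation algorithms. Lemma 1 adapts the shortest-path reweighting of Johnson (1977). Our contribution is to combine nonnegative weights with upward rounding, so that one union bound covers every order the penalty allows.

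## 4 Estimation

### 4.1 Assumptions

The three assumptions are those of Quinn et al. (2011).

– **Assumption 1:** The pair $(X,Y)$ is stationary and ergodic.

– **Assumption 2:** The pair $(X,Y)$ is a Markov chain of some finite order $r-1\ge1$.

The order need not be known. Given $\mathcal F_i$, the law of $W_{i+1}=(Y_i,X_{i+1})$ depends only on $X_{i-r+1}^i$ and $Y_{i-r+1}^{i-1}$. These are determined by $W_{i-r+1}^i$, so $W$ is a Markov chain of order $r$.

– **Assumption 3:** For some parameter $\theta_0$ and all $i>d(\theta_0)$, we have $P(Y_i=1\mid\mathcal F_i)=q_i(\theta_0)$.

In particular, $\theta_0$ is valid. We write $p_i=q_i(\theta_0)$.

The coefficients in (1) can have either sign. The following lemma removes the cancellation between them.

**Lemma 1** *Let Assumptions 1 and 2 hold, let $m\ge1$, and let $\theta\in\Theta$ have $d(\theta)\le m$. There are functions $a_1,\dots,a_m$ with values in $[0,\infty)$ such that, for every possible word $w$ of length $m$,*

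$$-\log q(w;\theta)=\sum_{j=1}^ma_j(w_{j-r}^j).\tag{2}$$

Thus $\theta$ is described by a table of at most $4^{r+1}m$ nonnegative weights. When all words are possible, it suffices to subtract from each term of $-\log q$ its minimum and to collect the constants. Appendix A treats the general case.

### 4.2 Parameterized estimation and MDL

MDL minimizes $L_n(\theta)+\frac12d(\theta)\log n$ over $\Theta$. The infimum need not be attained, so let $\hat\theta_n\in\Theta$ be any parameter that comes within 1 of it. We will use only its validity and the comparison

$$L_n(\hat\theta_n)+\tfrac12d(\hat\theta_n)\log n\le L_n(\theta_0)+\tfrac12d(\theta_0)\log n+1.\tag{3}$$

The proof therefore also covers any search over a subset of $\Theta$ that eventually contains $\theta_0$.

Equations (35)–(37) of Quinn et al. (2011) use the approximation $\lambda\Delta-y\log\lambda$ in place of $\ell$. To see why it cannot be taken literally, let $X\equiv0$ and let $Y$ be i.i.d. with spike probability $3/4$. Then $\mathcal H(Y\|X)=\mathcal H(Y)\in(0,\log2)$.

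– With time in seconds, $\Delta=10^{-3}$, comparison with $\theta_0$ bounds the upper limit of the fitted average by $\frac34(1-\log750)<0$.

– With time in bins, $\Delta=1$, the $i$th term is at least $Y_i$, and the penalty forces $d(\hat\theta_n)=o(n)$. So the lower limit is at least $3/4>\log2$.

In both cases the directed information estimate fails to converge to the true value 0, whether or not invalid parameters are admitted.

### 4.3 The estimation procedure

1. Select $\hat\theta_n$ by MDL over $\Theta$, using the exact codelength $L_n$.
2. Set $\widehat{\mathcal H}_n(Y\|X)=L_n(\hat\theta_n)/n$.
3. Obtain $\widehat{\mathcal H}_n(Y)$ from any estimator that converges almost surely to $\mathcal H(Y)$.
4. Set $\widehat{\mathcal I}_n(X\to Y)=\widehat{\mathcal H}_n(Y)-\widehat{\mathcal H}_n(Y\|X)$.

As in the original procedure, Step 3 calls an existing universal estimator. For example, if $c_n$ is the number of phrases in the Lempel–Ziv parsing of $Y^n$, then $c_n\log n/n\to\mathcal H(Y)$ almost surely for every stationary ergodic process on a finite alphabet (Ornstein and Weiss 1993; Shields 1996, Section II.2).

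**Theorem 1** *Under Assumptions 1–3, the three rates exist, and the procedure above satisfies*

$$\widehat{\mathcal H}_n(Y\|X)\xrightarrow{a.s.}\mathcal H(Y\|X),\qquad\widehat{\mathcal I}_n(X\to Y)\xrightarrow{a.s.}\mathcal I(X\to Y).$$

*Proof*

**1. Comparison with the truth.** For $i>d(\theta_0)$, the cost $\ell(Y_i,p_i)$ is a fixed function of a finite window of $(X,Y)$. Its mean is $H(Y_i\mid X^i,Y^{i-1})$, which is therefore a constant $H\le\log2$. Hence $\mathcal H(Y\|X)=H$, and the ergodic theorem gives $L_n(\theta_0)/n\to H$ almost surely.

Both terms on the left of (3) are nonnegative. So, almost surely, $\limsup L_n(\hat\theta_n)/n\le H$, and for all large $n$,

$$L_n(\hat\theta_n)\le2n,\qquad d(\hat\theta_n)\le m:=\lfloor4n/\log n\rfloor.\tag{4}$$

**2. Rounding upward.** Fix $\varepsilon>0$. Let $G_n$ consist of $\infty$ and the numbers $(1+\varepsilon)^k/n$, $k=0,1,\dots$, up to the first one that is at least $2n$. Let $B_n$ be the set of tables $b=(b_1,\dots,b_m)$, indexed as in (2), with entries in $G_n$. This set does not depend on the data. Since $|G_n|=O(\log n)$,

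$$\log|B_n|\le4^{r+1}m\log|G_n|=O\!\left(\frac{n\log\log n}{\log n}\right)=o(n).\tag{5}$$

For $b\in B_n$ and $i>m$, put $w=W_{i-m+1}^i$ and define

$$q_i(b)=\exp\Big(-\sum_{j=1}^mb_j(w_{j-r}^j)\Big)\in[0,1],\qquad\Lambda_n(b)=\sum_{m<i\le n}\ell(Y_i,q_i(b)).$$

When (4) holds, apply Lemma 1 to $\hat\theta_n$; almost surely, all observed windows are possible. Round every weight up to the nearest element of $G_n$, and call the resulting table $\hat b$. A weight $a\le2n$ becomes at most $(1+\varepsilon)a+1/n$. Consider a bin $i$ with $m<i\le n$.

– If $Y_i=0$, its cost does not increase, because $q_i(\hat b)\le q_i(\hat\theta_n)$.

– If $Y_i=1$, its cost $c$ was a sum of $m$ nonnegative weights, each at most $c\le L_n(\hat\theta_n)\le2n$. Its new cost is at most $(1+\varepsilon)c+m/n$.

Summing over these bins gives

$$\Lambda_n(\hat b)\le(1+\varepsilon)L_n(\hat\theta_n)+m.\tag{6}$$

**3. The union bound.** Take $n$ so large that $d(\theta_0)\le m<n$, and let $T_n=\sum_{m<i\le n}\ell(Y_i,p_i)$. For fixed $b$ and $i>m$, the probability $q_i(b)$ is $\mathcal F_i$-measurable. Summing over the values of $Y_i$ of positive conditional probability,

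$$E\big[e^{\ell(Y_i,p_i)-\ell(Y_i,q_i(b))}\,\big|\,\mathcal F_i\big]\le q_i(b)+(1-q_i(b))=1.$$

Successive conditioning gives $Ee^{T_n-\Lambda_n(b)}\le1$. By Markov's inequality,

$$P\Big(\min_{b\in B_n}\Lambda_n(b)\le T_n-\varepsilon n\Big)\le|B_n|e^{-\varepsilon n},$$

which is summable by (5). The Borel–Cantelli lemma and (6) now show that, almost surely for all large $n$,

$$(1+\varepsilon)L_n(\hat\theta_n)+m\ge T_n-\varepsilon n.$$

**4. The limit.** Since $m\to\infty$ and $m=o(n)$, part 1 gives $T_n/n=(L_n(\theta_0)-L_m(\theta_0))/n\to H$. Therefore

$$\liminf_n\frac{L_n(\hat\theta_n)}n\ge\frac{H-\varepsilon}{1+\varepsilon}\quad\text{almost surely}.$$

Letting $\varepsilon\to0$ along a sequence and using the upper bound in part 1 proves the first limit. The rate $\mathcal H(Y)$ exists because $H(Y^n)$ is subadditive, and subtraction gives the second limit. ∎

### 4.4 Implementation details

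The set $\Theta$ depends on the process only through its possible words. If these are not known in advance, they can be read from the recording. Call a word of any length *plausible* if each of its blocks of at most $\lceil\log\log n\rceil$ consecutive letters occurs in $W_2^n$.

**Lemma 2** *Under Assumptions 1 and 2, almost surely for all large $n$, the plausible words are exactly the possible words.*

Appendix B contains the argument. Requiring $q(w;\theta)\le1$ on plausible words thus eventually defines exactly $\Theta$. Theorem 1 therefore holds for this search too, which uses only the data.

Numerical work often uses the Poisson score. With time measured in bins, it is $\tilde\ell(y,q)=q-y\log q$. Its fitted average converges to the expectation in Eq. (36) of Quinn et al. (2011), which only approximates the causal entropy rate.

**Proposition 1** *Let Assumptions 1–3 hold, and replace $\ell$ by $\tilde\ell$ in $L_n$. Let MDL search either (a) over $\Theta$, or (b) over all parameters, valid or not, with $J,K\le M$, where $M\ge1$ is fixed and at least the true orders. Then $L_n(\hat\theta_n)/n\to E[p_i-p_i\log p_i]$ almost surely.*

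*Proof* The score is nonnegative and its mean under $\theta_0$ is at most 1. So part 1 of the preceding proof applies in both cases, with this mean in place of $H$.

(a) Rounding decreases the term $q$ and affects $-y\log q$ as before, so (6) holds. The conditional expectation in part 3 becomes $e^{p_i-q_i(b)}(1+q_i(b)-p_i)\le1$. The rest is unchanged.

(b) Discard the first $2M$ bins and group the others by their window of length $M$. In a group with spike frequency $f$, every parameter has mean score at least $\inf_{q>0}(q-f\log q)=f-f\log f$. By the ergodic theorem, the group proportions and spike frequencies converge to their true values. This gives the lower bound. ∎

## 5 Future work

We have not treated a search that both leaves the orders unbounded and admits invalid parameters, for instance one that imposes $q\le1$ only on the observed windows. Lemma 1 does not apply to such parameters. Our argument also leaves aside whether the selected order $K$ is eventually zero in the absence of causal influence, a question that matters for testing.

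## 6 Conclusion

For stationary ergodic Markov spike trains that follow a log-linear model, the exact-likelihood MDL estimator of the directed information rate is strongly consistent, whether or not the parameters can be recovered. The penalty leaves $O(n/\log n)$ weights. After rounding, each takes $O(\log\log n)$ bits to describe, so the fitted model cannot improve on the true codelength by a positive amount per bin.

## Appendix A: Proof of Lemma 1

By (1), $s(w):=-\log q(w;\theta)$ has the form $\sum_{j=1}^mf_j(w_j)$, with the constant included in $f_1$. Validity means that $s\ge0$ on possible words. For a possible word $w$ of length $m$, put $V_0=0$ and

$$V_j=\min\{s(v):v\text{ is possible, of length }m,\text{ and }v^j=w^j\},\qquad1\le j\le m.$$

Then $0=V_0\le V_1\le\dots\le V_m=s(w)$. So the increments $a_j=V_j-V_{j-1}$ are nonnegative and sum to $s(w)$.

By the Markov property, the possible continuations of $w^j$ depend only on $w_{j-r+1}^j$. The same is therefore true of $R_j=V_j-\sum_{k\le j}f_k(w_k)$. Hence $a_j=f_j(w_j)+R_j-R_{j-1}$ depends only on $w_{j-r}^j$. Set $a_j=0$ at arguments that arise from no possible word. ∎

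## Appendix B: Proof of Lemma 2

Let $k=\lceil\log\log n\rceil>r$. Observed words are almost surely possible. By stationarity and the Markov property, a word is possible if all its blocks of length at most $r+1$ are possible. So plausible words are possible.

For the converse, it suffices that every possible word of length $k$ is observed. By Assumption 1, the chain on possible words of length $r$ is irreducible. It has at most $N=4^r$ states. Let $\rho$ be its least positive transition probability. From any state, a given possible word of length $k$ is completed within $k+N$ steps with probability at least $\rho^{k+N}$. The probability that some such word is missing from $W_2^n$ is thus at most

$$4^k\big(1-\rho^{k+N}\big)^{\lfloor(n-r-1)/(k+N)\rfloor}.$$

Since $\rho^{k+N}\ge(\log n)^{-C}$ for some constant $C$ and all large $n$, this bound is summable. The Borel–Cantelli lemma completes the proof. ∎
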